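\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbf R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Depth of the Continuous Fermat-Weber Point in a Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how close to the boundary of a convex body the Fermat-Weber point can lie when the customers are spread uniformly over the boundary or over the body. For customers on the boundary of a planar body, its distance to the boundary always exceeds a quarter of the minimal width. For customers filling a planar body, it is at least a quarter of the width from every supporting line, and every line through it leaves at least a quarter of the area on each side. All three constants are sharp. In $\RR^d$, for both kinds of customers, the distance to every supporting hyperplane is at least $c/d$ times the corresponding width, and the order $1/d$ is optimal. For any log-concave density, every half-space containing the Fermat-Weber point has mass at least $c$. Here $c>0$ is an absolute constant, whose best value we do not determine.
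\end{abstract}

\section{Introduction} \label{intro}

The point that minimizes the average distance to a set of customers has been studied since Fermat, and since Weber it has been a basic model for placing a facility. Its counterpart for squared distance, the centroid, is known to lie well inside a convex body. Minkowski and Radon showed that the centroid of a body in $\RR^d$ is at least $1/(d+1)$ of the width from every supporting hyperplane; see \cite{S14}. In 1960, Gr\"unbaum \cite{G60} showed that every half-space containing it has at least $1/\mathrm{e}$ of the volume. Their arguments use the linearity of the centroid, which the Fermat-Weber point lacks.

In 2005, Fekete, Mitchell, and Beurer \cite{FMB05} gave exact algorithms for a continuum of customers under the $L_1$ norm. In 2014, Zhang and Carlsson \cite{ZC14} used the Euclidean norm and placed the customers on the boundary of a convex polygon, with a border patrol base as the application. They adapted Weiszfeld's procedure \cite{W37} to this model. Its weights blow up at the border, so their convergence argument needs the iterates to stay away from it. This suggests a geometric question: how close to the border can the optimal base be?

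The closest earlier work concerns triangles. In 2020, Panov \cite{P20} showed that the Fermat-Weber points of the perimeter and of the area of a triangle have all barycentric coordinates at least $1/4$. He also confined the second point to a region bounded by three hyperbolic arcs. In 2023, Minsker and Strawn \cite{MS23} bounded the distance from the Fermat-Weber point to the mean by a ratio of negative moments, which they control under rank or conditioning assumptions on the covariance. That ratio is infinite for the uniform distribution on a planar body. We know of no earlier bounds of Minkowski--Radon or Gr\"unbaum type for the Fermat-Weber point of a general convex body.

In this paper, we prove such bounds. Let $\Omega\subset\RR^d$, $d\ge2$, be a convex body. Its \emph{boundary median} and \emph{solid median} are the Euclidean Fermat-Weber points of surface measure on $\partial\Omega$ and of volume on $\Omega$. Define
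\[
\depth(X)=\min\{g(X): g \mbox{ affine},\ g(\Omega)=[0,1]\},
\]
the least distance from $X$ to a supporting hyperplane, as a fraction of the width in that direction. In the plane, the boundary median is farther from the boundary than a quarter of the minimal width (Theorem~\ref{T1}), and the solid median has depth at least $1/4$ (Theorem~\ref{T2}). Both constants are sharp. Gr\"unbaum's inequality holds, with an absolute constant, for the Fermat-Weber point of every log-concave density (Theorem~\ref{T3}). In every dimension, both medians have depth at least $c/d$ (Theorem~\ref{T4}).

All the proofs start from the optimality condition. If the distribution $\mu$ has no atoms and its Fermat-Weber point is the origin, then
\begin{equation}\label{opt}
\int \frac{\xi}{r}\,d\mu(\xi)=0,\qquad r=\|\xi\|.
\end{equation}
In particular, both medians are interior points of $\Omega$.

The paper proceeds as follows. Section~\ref{arc} compares a convex arc with a broken line, and Section~\ref{border} uses the comparison to locate the planar boundary median. Section~\ref{area} treats the planar solid median. Section~\ref{weights} estimates the Weiszfeld weights, and Section~\ref{alld} applies the estimate in all dimensions.

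\section{Comparing a Convex Arc with a Broken Line} \label{arc}

In this section and the next, we write $\xi=(x,y)$ and assume that
\begin{equation}\label{setup}
\Omega \mbox{ contains the unit disk},\quad \Omega\subset\{y\ge-1\},\quad \partial\Omega \mbox{ has a point } P \mbox{ with } y=3.
\end{equation}
For a curve $\gamma$, let $I(\gamma)=\int_\gamma (y/r)\,ds=I^+(\gamma)-I^-(\gamma)$, where $I^\pm\ge0$ come from the parts above and below the $x$-axis. Our aim is to show that $I(\partial\Omega)>0$, so that \eqref{opt} fails.

The points $Q=(0,-1)$ and $P$ divide $\partial\Omega$ into two arcs. Let $\gamma$ be either one. After a reflection in the $y$-axis if necessary, $\gamma$ runs counterclockwise from $Q$ to $P=(L,3)=R(\cos\theta,\sin\theta)$. The two arcs have opposite values of $L$. We call one with $L\ge0$ \emph{short} and the other \emph{long}. Let
\[
S=\sin^2\frac\theta2=\frac{R-L}{2R},\qquad \sigma=\min(S,1-S),\qquad \theta_0=\min(\theta,\pi-\theta).
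\]
Then $\sigma=\sin^2(\theta_0/2)$ is the same for both arcs, and $\sigma(1-\sigma)=9/(4R^2)$.

For $Z=(z,-1)$, let $\gamma_z$ be the broken line $QZP$, and let $\ell=\|P-Z\|$ and $\rho=\|Z\|$. Put
\[
b=\sqrt{R^2-1},\qquad a=(b-L)/2,
\]
so that $0<a<b$, and $\rho=R$ when $z=b$. For $z\ge a$, the line $ZP$ has distance $h=(3z+L)/\ell\ge1$ from the origin, with equality at $z=a$. Let $N$ be the point where $\gamma$ crosses the positive $x$-axis, and let the line $PN$ meet $y=-1$ at $(z_0,-1)$.

\begin{lemma}\label{L1}
If $z\ge\max(z_0,a)$, then $I^-(\gamma)\le I^-(\gamma_z)$.
\end{lemma}

\begin{proof}
On the ray from the origin through $(\zeta,-1)$, $\zeta>0$, the weight $|y|/r$ is a decreasing function of $\zeta$. It therefore suffices to compare lengths from $Q$ up to each such ray. For $\gamma_z$ with $z\ge a$, this length is
\[
m(z)=\zeta\quad(z\ge\zeta),\qquad m(z)=z+\frac{\ell(\zeta-z)}{D}\quad(z<\zeta),\qquad D=4(\zeta-z)+h\ell.
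\]
In the second case $m'(z)\ge1-(\zeta-z)/D-\ell/D\ge0$. Hence $m$ is nondecreasing.

Let $Y$ be the point of $\gamma$ on the ray. The line $PY$ meets $y=-1$ at $Z'=(z',-1)$ with $z'\le z_0$, and the arc $QY$ lies on its left. If $z'\ge a$, this convex arc lies in the triangle $QZ'Y$, so its length is at most $m(z')$. Suppose $z'<a$. Every supporting line of $\Omega$ has distance at least $1$ from the origin, so the length of the arc is at most twice the area of the sector it spans. This sector lies in the corresponding sector of $\gamma_a$, whose area is $m(a)/2$.
\end{proof}

Above the axis, the comparison has a small loss. For $z\ge a$ with $z>L$, let $F$ be the foot of the perpendicular from the origin to the line $ZP$. Let $y_F$ be its height and $\psi\in(0,\pi/2)$ its polar angle. Define
\[
\eta=\max\{0,\min(\theta,\pi/2)-\psi\},\qquad \Delta(z)=(3-y_F)\left(\tan\frac\eta2-\frac\eta2\right).
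\]

\begin{lemma}\label{L2}
Suppose that $\gamma$ is long, or that $z_0\ge b$. Then $I(\gamma)\ge I(\gamma_z)-\Delta(z)$ for $z=\max(z_0,a)$.
\end{lemma}

\begin{proof}
First let $z=z_0\ge a$. By Lemma~\ref{L1}, only $I^+$ needs attention. For $0<\vartheta<\min(\theta,\pi/2)$, put $\vartheta'=\min(\theta,\pi-\vartheta)$. Then $I^+$ is the integral, against $\cos\vartheta\,d\vartheta$, of the length lying between the polar angles $\vartheta$ and $\vartheta'$.

Let $Y,Y'$ be the points of the chord $NP$ at these angles. The corresponding points of $\gamma$ are $sY,s'Y'$ with $s,s'\ge1$, and $s'=1$ if $\vartheta'=\theta$. Put $\chi=\max(\vartheta,\psi)$ and $v=(\sin\chi,-\cos\chi)$. We have $\langle v,Y\rangle\ge0$, and $\langle v,Y'\rangle\le0$ if $\vartheta'\ne\theta$. So the subarc of $\gamma$ has length at least $\langle v,Y-Y'\rangle=\|Y-Y'\|\cos(\chi-\psi)$. Writing $\vartheta=\psi+t$,
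\[
I^+(\gamma_z)-I^+(\gamma)\le\int_0^\eta\|Y-Y'\|(1-\cos t)\cos(\psi+t)\,dt.
\]
Assume $\eta>0$. For a long arc, $\|Y-Y'\|\le\|P-F\|=(3-y_F)/\sin\eta$ and $\cos(\psi+t)=\sin(\eta-t)$. For a short arc, $\|Y-Y'\|=R\sin(\eta-t)/\cos t$, while $\cos(\psi+t)\le\cos\psi\cos t$ and $R\cos\psi\sin\eta=3-y_F$. In both cases the loss is at most
\[
\frac{3-y_F}{\sin\eta}\int_0^\eta(1-\cos t)\sin(\eta-t)\,dt=\Delta(z).
\]

Now let $\gamma$ be long with $z_0<a$. The upper tangent from $N$ to the unit circle meets $y=-1$ at $(t,-1)$ with $1\le t\le a$. Let $\gamma'$ run from $Q$ to $(t,-1)$, along this tangent to the circle, along the circle to the point $F$ of $\gamma_a$, and then straight to $P$. The area argument of Lemma~\ref{L1} gives $I^-(\gamma)\le I^-(\gamma')$.

The upper part of $\gamma'$ lies in $\Omega$. For $\vartheta<\psi$, split the sector $[\vartheta,\vartheta']$ at the points of tangency. Over the circular part, $\gamma$ is at least as long as $\gamma'$ because $r\ge1$. Over each straight part the same holds by orthogonal projection onto that line. For $\vartheta>\psi$ the previous estimate applies. Thus $I(\gamma)\ge I(\gamma')-\Delta(a)$.

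Direct integration, with $r_t=\sqrt{1+t^2}$, gives $I(\gamma')=I(\gamma_a)+c(a)-c(t)$, where
\[
c(t)=\frac{2(\sinh^{-1}t+tr_t-2t)}{r_t^2},\qquad c'(t)=\frac{4(r_t-1+t^2-t\sinh^{-1}t)}{r_t^4}>0.
\]
Therefore $I(\gamma')\ge I(\gamma_a)$.
\end{proof}

\section{Finding the Smallest Possible Distance from the Boundary Median to the Boundary} \label{border}

Let $U=I(\gamma)+\log(R+L)$. Since $(R+L)(R-L)=9$, we need the two values of $U$ to have sum greater than $\log9$. We will show that
\begin{equation}\label{goal}
U_{\rm short}>\Gamma,\qquad U_{\rm long}\ge\log9-\Gamma,\qquad
\Gamma=\begin{cases}2.45\,\sigma,&\sigma\ge1/5,\\ 1.6\,\sigma^{2/3}-0.22\,\sigma,&\sigma<1/5.\end{cases}
\end{equation}
Note that $\Gamma\ge2.45\,\sigma$ throughout.

As in \cite{ZC14}, the integral over a segment has a closed form. For $z\ge a$, let
\[
e=\frac{\ell}{\rho+R},\quad \nu=\frac{\rho-R}{\rho+R},\quad \lambda=\frac{1-\nu}{1+\nu},\quad \Lambda(e)=\log\frac{1+e}{1-e},\quad
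\varphi(e)=\frac{\Lambda-2e}{e^2}=\sum_{j\ge1}\frac{2e^{2j-1}}{2j+1}.
\]
Then $|\nu|\le e<1$ and $y_F=1+2\nu/e^2$. The segment $ZP$ contributes $y_F\Lambda+4(R-\rho)/\ell=\Lambda+2\nu\varphi$ to $I(\gamma_z)$, and $QZ$ contributes $-\log(\rho+z)$. Also,
\[
1-e^2=\frac{2(R\rho+Lz-3)}{(\rho+R)^2}=\frac{R+L}{\rho+z}\left(\frac{\rho+z-(R-L)/3}{\rho+R}\right)^2,
\]
where $\rho+z>2a>(R-L)/3$. Using $z\le\rho$, we obtain
\begin{align}
I(\gamma_z)+\log(R+L)&\ge2\nu\varphi(e)+2\log\frac{1+e}{1+\nu}-2\log(1-S\lambda/3),\label{closed}\\
1-e^2&\le(1-S)(1-\nu^2)(1-S\lambda/3)^2,\label{elong}\\
e^2&\ge E:=\nu^2+S(1-\nu^2)+\tfrac23S(1-S)(1-\nu)^2\quad\mbox{if }L\ge0.\label{eshort}
\end{align}

Suppose $z\ge b$, so that $\nu\ge0$. The angle $\theta_Z=\arcsin(1/\rho)$ is at most $\theta_0/3$, since $\sin\theta_0=3/R$. From $\rho\ge R$ we get $\theta-\psi\le\psi+\theta_Z$, and hence $\eta\le2\theta_0/3$. Moreover $3-y_F\le2(1-\nu)$. The ratio $(\tan(\theta_0/3)-\theta_0/3)/\sigma$ increases with $\theta_0$ and is below $0.11$ at $\pi/2$. Therefore
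\begin{equation}\label{loss}
\Delta(z)\le0.22(1-\nu)\sigma\qquad(z\ge b).
\end{equation}

There are four cases. In the last three we apply Lemma~\ref{L2}, with $z=\max(z_0,a)$.

\paragraph{Short arc, $z_0<b$.} Here $S=\sigma$. The part of $\gamma$ between the polar angles $\vartheta$ and $\theta$ has length at least $R\sin(\theta-\vartheta)$. So
\[
I^+(\gamma)\ge\int_0^\theta R\sin(\theta-\vartheta)\cos\vartheta\,d\vartheta=\tfrac32\theta.
\]
By Lemma~\ref{L1}, with $\ell,h,\theta_Z$ taken at $z=b$,
\[
I^-(\gamma)\le\log(2R)+\frac{\ell}{8h}=\log(2R)+\frac14\tan\frac{\theta+\theta_Z}{2}\le\log(2R)+\frac{\sqrt3}{2\pi}\theta.
\]
Thus $U\ge1.224\,\theta+\log(1-S)\ge1.224\,\theta-1.387\,S$. This exceeds $\Gamma$: use $\theta\ge\pi S$ when $S\ge1/5$, and $\theta\ge2\sqrt S$ when $S<1/5$.

\paragraph{Short arc, $z_0\ge b$.} Comparing power series gives $\varphi(e)\ge10e/(15-9e^2)\ge\frac43e^2$. By \eqref{closed}, \eqref{eshort}, and \eqref{loss},
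\[
U\ge\tfrac83\nu E+2\log\frac{1+\sqrt E}{1+\nu}+\tfrac23S\lambda-0.22(1-\nu)S.
\]
For fixed $\nu$, the right side is concave in $S$ and nonnegative at $S=0$. At $S=1/2$ we have $E=\frac58+\frac23(\nu-\frac14)^2$, so the right side is at least
\[
\tfrac53\nu+2\log\frac{1+\sqrt{5/8}}{1+\nu}+\frac\lambda3-0.11(1-\nu).
\]
This function of $\nu$ is convex. At $\nu=0.4$ its value exceeds $1.235$ and its slope lies in $(0,0.01)$, so it exceeds $1.23$ on $[0,1]$. Hence $U\ge2.46\,S$, which settles $S\ge1/5$.

For $S<1/5$, we use
\[
\nu\varphi(e)+\log\frac{1+e}{1+\nu}\ge\tfrac23\nu e+\tfrac25\nu e^3+\frac{2(e-\nu)}{2+e+\nu}\ge\tfrac23(\nu e+e-\nu).
\]
The last step is clear if $e+\nu\le1$. Otherwise it follows from $e-\nu\le e^2$ and $e+\nu-1\le\nu e$. It remains to show that $e(1+\nu)>\nu+1.2t^2$, where $t=S^{1/3}<0.585$. In \eqref{eshort}, use $\frac23(1-S)\ge\frac8{15}$. Since $\nu^4\ge5S\nu^4$ and $15-16\nu-30\nu^2+68\nu^3>0$ on $[0,1]$, this gives
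\[
e^2(1+\nu)^2\ge\nu^2+2\nu^3+S\left(\tfrac{23}{15}+\nu\right).
\]
Subtracting and minimizing over $\nu\ge0$,
\[
e^2(1+\nu)^2-(\nu+1.2t^2)^2\ge S\left[\tfrac{23}{15}-1.44t-4(0.4-t/6)^{3/2}\right].
\]
The bracket is concave in $t$ and positive at $t=0$ and $t=0.585$. So $U>\Gamma$.

\paragraph{Long arc, $z_0\ge b$.} For every long arc $S=1-\sigma$, and \eqref{closed} gives
\begin{equation}\label{T}
\sigma T:=\log9-U\le2\log\frac2{1+e}+2\log\left(1+2\nu+\frac\sigma2(1-\nu)\right)-2\nu\varphi(e)+\Delta(z).
\end{equation}
We must show $T\le\Gamma/\sigma$. By \eqref{elong},
\[
1-e^2\le\sigma\left[1-\nu^2-\tfrac13(1-\nu)^2+\tfrac1{36}\right]\le\tfrac79\sigma.
\]
Substituting this bound makes the first term of \eqref{T} convex in $\sigma$, and its value at $\sigma=1/2$ shows that it is at most $0.47\sigma$. The series shows that $\varphi$ is a convex function of $e^2$ for $e^2\ge5/9$. At $e^2=7/9$ it has value $1.2919\ldots$ and slope $3.4414\ldots$, and the tangent line gives $\varphi(e)\ge2-2.58\sigma$. The second term of \eqref{T} is at most $2\log(1+2\nu)+\sigma(1-\nu)$. Since $2\log(1+2\nu)-4\nu\le0$ and $1/\sigma\ge2$, we conclude with \eqref{loss} that
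\[
T\le1.69-4.06\nu+4\log(1+2\nu)<2.44.
\]

\paragraph{Long arc, $z_0<b$.} Now $a\le z<b$ and $\nu<0$. We have $a\ge\sqrt2$, $L=2/a-a$, and $a^2R^2=(a^2+1)(a^2+4)$. Since $R/b\le3/\sqrt8$, also $R-L\le3a/\sqrt2$. With $r_a=\sqrt{a^2+1}$, it follows that
\[
\sigma=\frac9{2R(R-L)}\ge\frac3{\sqrt2\,aR}\ge\frac3{2r_a^2},\qquad
|\nu|\le\frac{R^2-r_a^2}{4Rr_a}=\frac{r_a}{a^2R}\le\frac\sigma{\sqrt3}.
\]
The angle $\eta$ is the inclination of $ZP$, and it is largest at $z=a$, where $\tan(\eta/2)=1/a$. Thus $\sin^2(\eta/2)\le\frac23\sigma$ and $y_F=h\cos\eta\ge\frac13$. Because $(\tan t-t)/\sin^3t$ increases,
\[
\Delta(z)\le\frac83\left(\frac1{\sqrt2}-\arctan\frac1{\sqrt2}\right)(2\sigma)^{3/2}\le0.7\sigma^{3/2}.
\]
By \eqref{elong}, $1-e^2\le\frac{25}{36}\sigma$, so the first term of \eqref{T} is at most $0.41\sigma$. The second is $2\log[(1+\sigma/2)(1+k\nu)]\le\sigma+2k\nu$, where $k=(4-\sigma)/(2+\sigma)$. Finally, $h\ge1$ gives $\ell\le\sqrt{R^2-1}+\sqrt{\rho^2-1}$, so $e\le e_R:=\sqrt{1-R^{-2}}$. Altogether,
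\[
T\le1.41+0.7\sqrt\sigma+\frac2{\sqrt3}\max\{0,\varphi(e_R)-k\}.
\]

Let $1/5\le\sigma\le1/2$. Replace $\sqrt\sigma$ by the larger $(1+2\sigma)/\sqrt8$, and $k$ by the smaller $1.88-0.96\sigma$. The resulting bound is convex in $\sigma$, since $e_R^2=1-\frac49\sigma(1-\sigma)$. At $\sigma=1/5$ and $1/2$ we have $\varphi(e_R)<2.224$ and $\varphi(e_R)<1.845$, and the bound is below $2.38$ and $2.42$, respectively. So $T<2.45$.

Let $\sigma<1/5$. The power series of $\Lambda-\varphi$ has positive coefficients, so its value at $e_R$ exceeds its value for $\sigma=1/5$, which is $1.769\ldots$. Also $\Lambda(e_R)\le\log(4R^2)\le\log(11.25/\sigma)$ and $k\ge19/11$. Hence $\varphi(e_R)-k\le\log(1/\sigma)-1.07$. With $t=\sigma^{-1/3}$,
\[
T\le0.5+3.47\log t<1.6t-0.22=\Gamma/\sigma,
\]
because the minimum of $1.6t-3.47\log t$ exceeds $0.78$.

\medskip
This proves \eqref{goal}. So \eqref{setup} implies $I(\partial\Omega)>0$, and we arrive at the first result.

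\begin{theorem}\label{T1}
Let $\Omega$ be a planar convex body of minimal width $w$. The distance from its boundary median to $\partial\Omega$ is greater than $w/4$. The constant $1/4$ cannot be increased.
\end{theorem}

\begin{proof}
By a similarity, put the median at the origin and a nearest boundary point at $Q$. The first two conditions of \eqref{setup} then hold. If $w\ge4$, so does the third, and $I(\partial\Omega)>0$ contradicts \eqref{opt}.

For the triangle with vertices $(0,0)$ and $(1,\pm\epsilon)$, normalized arc length tends to the uniform distribution on a unit segment as $\epsilon\to0$. The median lies on the $x$-axis and tends to $(1/2,0)$. Its distance to the boundary is asymptotic to $\epsilon/2$, while $w\sim2\epsilon$.
\end{proof}

\section{The Solid Median and the Chords That Bisect the Area} \label{area}

For customers filling a planar body, the argument is shorter and works for any norm. It uses the classical fact that the area-bisecting chords touch their envelope at their midpoints; see \cite{CFV15}. It is related to the sign-change proof that the centroid bisects three chords, recalled in \cite{MTY24}. Let $\mathcal M$ be the compact set of these midpoints.

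Every norm on $\RR^2$ has the form $\int|\langle u,\xi\rangle|\,d\tau(u)$ for a finite measure $\tau$ on the circle \cite{S14}. The total distance to the customers therefore has gradient $-\int uD(u)\,d\tau(u)$ at the origin, where $D(u)=\int_\Omega\sgn\langle u,\xi\rangle\,d\xi$.

Suppose that the origin is outside the convex hull of $\mathcal M$, say $\mathcal M\subset\{y\ge\epsilon\}$ with $\epsilon>0$. For each $t$, let $x=ty+p(t)$ be the line of that form which bisects the area. Differentiating the area on one side shows that $-p'(t)$ is the height of the midpoint of the chord. So $p'\le-\epsilon$, and $p$ has a unique zero $t_0$. Then $D(1,-t)$ has the sign of $t_0-t$, and $D(0,1)>0$. In other words, $D(u)$ always has the sign of $\langle u,v\rangle$, where $v=(t_0,1)$. The total distance thus has a negative derivative in the direction $v$. We conclude that every minimizer lies in the convex hull of $\mathcal M$.

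\begin{lemma}\label{L3}
Every point of $\mathcal M$ has depth at least $1/4$, and every line through it leaves at least a quarter of the area on each side.
\end{lemma}

\begin{proof}
Let the chord $MN$ divide $\Omega$ into two parts of area $H$. Let $g$ be affine with $g(\Omega)=[0,1]$, and take $P\in\Omega$ with $g(P)=1$. We may assume $g(M),g(N)<1$. The triangle $PMN$ has area $A\le H$. The half of $\Omega$ beyond $MN$ lies in the angle $MPN$, and $\{g\ge0\}$ cuts from this angle a triangle of area $A/[(1-g(M))(1-g(N))]$. This area is at least $A+H\ge2A$. Hence $(1-g(M))(1-g(N))\le1/2$, and $g(M)+g(N)\ge1/2$.

For the second claim, we may assume that the line is not $MN$. Choose affine coordinates in which $M=(-1,0)$, $N=(1,0)$, and the half-plane in question is $x\ge0$. Let $\partial\Omega$ meet the $y$-axis at heights $t_1$ and $-t_2$. The upper and lower right parts of $\Omega$ have areas $A_1\ge t_1/2$ and $A_2\ge t_2/2$. Let $x=-1-sy$ be a supporting line at $M$. One of $1/t_1-s$ and $1/t_2+s$ is at least $2/(t_1+t_2)$; by symmetry, say the first. The supporting line, the chord $MN$, and the line through $N$ and $(0,t_1)$ then bound a triangle of area at most $t_1+t_2$. It contains the upper left part of $\Omega$ and the triangle with vertices $(0,0),N,(0,t_1)$. Therefore $H\le A_1+t_1/2+t_2\le2(A_1+A_2)$.
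\end{proof}

The points having the two properties in Lemma~\ref{L3} form an intersection of half-planes. So the properties pass to the convex hull of $\mathcal M$.

For sharpness, consider in $\RR^d$ the simplex with vertices $\pm\mathbf e_1,\epsilon\mathbf e_2,\dots,\epsilon\mathbf e_d$. By symmetry its solid median is $(0,\epsilon m)$, with $m$ in $B=\{y\in\RR^{d-1}:y_i\ge0,\ \sum y_i\le1\}$. Integrating the optimality condition in the first coordinate gives
\[
0=\int_B(y-m)\sinh^{-1}\frac{1-\sum y_i}{\epsilon\|y-m\|}\,dy=\log\frac1\epsilon\int_B(y-m)\,dy+O(1).
\]
So $m\to(1/d,\dots,1/d)$, and the barycentric coordinate of the median belonging to $\mathbf e_1$ tends to $1/(2d)$. When $d=2$, the fraction of the area above the median tends to $1/4$. We have proved the following extension of Panov's depth bound for solid triangles.

\begin{theorem}\label{T2}
For a planar convex body and any norm, every point minimizing the average distance to the body lies in the convex hull of the midpoints of the area-bisecting chords. It has depth at least $1/4$, and every line through it leaves at least a quarter of the area on each side. Both constants are sharp for the Euclidean norm.
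\end{theorem}

\section{An Estimate for the Weights of the Weiszfeld Procedure} \label{weights}

Let $\xi$ be a random vector whose law $\mu$ has a log-concave density on $\RR^d$, $d\ge2$. One Weiszfeld step moves the origin to the mean of the probability measure
\[
d\tilde\mu=\frac{r^{-1}\,d\mu}{\EE\,r^{-1}},
\]
and \eqref{opt} says that this mean is zero. This is also the starting point of \cite{MS23}. For a needle-shaped body, $\tilde\mu$ concentrates near a cross-section, so small sets can carry most of the weight. We show that complements of large convex sets cannot.

We use two standard facts. Marginals of log-concave functions are log-concave \cite{P73}. A log-concave density on $\RR$ or $\RR^2$ with mean zero and identity covariance is at most $C\exp(-c\|z\|)$ at the point $z$; see \cite{KS16}. Here and below, $c,C$ denote positive constants that may change from line to line.

Suppose instead that a log-concave vector $Y$ in $\RR$ or $\RR^2$ has $\EE\,YY^T=I$ and mean $m$. Its covariance is $I-mm^T$. With $s^2=1-\|m\|^2$, its density on $\{\|z\|\le1/2\}$ is at most
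\begin{equation}\label{dens}
Cs^{-1}\exp\left(-c\max\{0,\|m\|-\tfrac12\}/s\right)\le C'.
\end{equation}

Scale so that $A=\EE\,\xi\xi^T$ has trace $1$. Write $\xi=(\xi_1,\xi')$, with the first axis along a top eigenvector of $A$, and let $M^2=\EE\|\xi'\|^2\in(0,1)$.

\begin{lemma}\label{L4}
For $0<s\le cM$, we have $\EE[r^{-1}\mathbf 1_{r\le s}]\le Cs/M$, with absolute constants.
\end{lemma}

\begin{proof}
It suffices to show $\PP(r\le s)\le Cs^2/M$ and integrate. Assume this probability is positive. Let $W$ be a $2\times d$ standard Gaussian matrix, and $B=WAW^T$. Then $\EE\det B=1-\tr A^2\ge M^2$. Since $\det B$ is a nonnegative polynomial of degree four in Gaussian variables, its $L_1$ and $L_2$ norms are comparable. By the Paley--Zygmund inequality, $\det B\ge M^2/2$ with probability at least $c$. Markov's inequality now lets us fix $W$ with
\[
\det B\ge M^2/2,\qquad \tr B\le C,\qquad \EE_\xi\left[\|W\xi\|^2\mid r\le s\right]\le Cs^2.
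\]
The least eigenvalue of $B$ is at least $cM^2$. For $s\le cM$, we may therefore apply \eqref{dens} to $B^{-1/2}W\xi$, and obtain $\PP(r\le s)\le2\PP(\|W\xi\|\le Cs)\le C's^2/M$.
\end{proof}

\begin{lemma}\label{L5}
If $\|\EE(\xi/r)\|\le1-\delta$ with $\delta>0$, then every convex set $G$ satisfies
\[
\tilde\mu(G^c)\le C_\delta\,\mu(G^c)^{1/3},
\]
where $C_\delta$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\delta$. We may assume $0<\epsilon:=\mu(G^c)\le\delta/8$. Put $s=cM\sqrt\epsilon$, so that $\EE[r^{-1}\mathbf 1_{r\le s}]\le C\sqrt\epsilon$ by Lemma~\ref{L4}. Let $M_0\le1/2$ be a small constant. If $M\ge M_0$, then $\EE[r^{-1}\mathbf 1_{G^c}]\le C\sqrt\epsilon+\epsilon/s\le C\sqrt\epsilon$, while $\EE\,r^{-1}\ge1$. This is enough.

Let $M<M_0$. Then $\EE\,\xi_1^2\ge3/4$, so $\PP(|\xi_1|\le t)\le Ct$ by \eqref{dens}. Hence
\[
\EE\|\xi/r-\sgn(\xi_1)\mathbf e_1\|\le2\PP(|\xi_1|\le\sqrt M)+\EE\|\xi'\|/\sqrt M\le C\sqrt M.
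\]
For $M_0$ small, this is at most $\delta/2$. Each sign of $\xi_1$ then has probability at least $\delta/4$.

Choose a constant $\alpha\in(0,1/2)$ with $\PP(2\alpha\le|\xi_1|\le1/\alpha)\ge1-\delta/16$. For a convex set $H$ with $\mu(H^c)\le\delta/8$, let $p_H$ be the density of the first marginal of $\mu$ restricted to $H$. It is log-concave and has mass at least $\delta/16$ on each of $\pm[2\alpha,1/\alpha]$. So $p_H\ge c$ on $[-2\alpha,2\alpha]$. For any $t$ in this interval, log-concavity gives $p_H\ge\sqrt{c\,p_H(t)}$ on an interval of length $2\alpha$, so $p_H(t)\le C$. Thus $\log p_H$ is concave and bounded there, and $p_H$ is $C$-Lipschitz on $[-\alpha,\alpha]$.

Take $H=\RR^d$ and $H=G$. The difference $q=p_{\RR^d}-p_G$ is nonnegative, has integral $\epsilon$, and is $C$-Lipschitz on $[-\alpha,\alpha]$. So $q\le C\sqrt\epsilon$ there, and
\[
\EE[r^{-1}\mathbf 1_{G^c}]\le C\sqrt\epsilon+\int\frac{q(t)\,dt}{\max(s,|t|)}\le C\sqrt\epsilon\,\log\frac2{M\epsilon}.
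\]
Next take $H=\{\|\xi'\|\le M\sqrt{8/\delta}\}$. Then
\[
\EE\,r^{-1}\ge\int_{-\alpha}^{\alpha}\frac{p_H(t)\,dt}{|t|+CM}\ge c\log\frac2M.
\]
Dividing the two estimates proves the lemma.
\end{proof}

\section{The Depth of the Fermat-Weber Point in Every Dimension} \label{alld}

Suppose the origin is the Fermat-Weber point of $\mu$, so that Lemma~\ref{L5} holds with $\delta=1$. Let $f$ be a linear function with $\EE f^2=1$, and let $\epsilon=\mu(f\le0)$. By \eqref{dens}, $\mu(f\le t)\le\epsilon+Ct$ for $t>0$. So there is an absolute $t_0>0$ such that $\epsilon\le t_0$ implies $\tilde\mu(f>t_0)\ge1/2$. Since $\int f\,d\tilde\mu=0$, we then have
\[
\frac{t_0}2\le\int_0^\infty\tilde\mu(f<-t)\,dt\le C\int_0^\infty\min\{\epsilon,C\exp(-ct)\}^{1/3}dt\le C\epsilon^{1/6}.
\]
Thus $\epsilon$ is bounded below, which is the following statement.

\begin{theorem}\label{T3}
There is an absolute constant $c>0$ such that, for every log-concave probability density on $\RR^d$, $d\ge2$, every closed half-space containing its Fermat-Weber point has mass at least $c$.
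\end{theorem}

Now let $\mu$ be uniform on a convex body $K\subset\RR^n$, $n\ge2$, and satisfy the hypothesis of Lemma~\ref{L5}. Let $g\ge0$ be concave on $K$ with maximum $1$. The convex set $\{g\ge\epsilon/n\}$ contains a copy of $K$ scaled by $1-\epsilon/n$, so it has measure at least $1-\epsilon$. Choosing $\epsilon$ small in Lemma~\ref{L5} gives
\begin{equation}\label{concave}
\int_K\frac{g(z)}{\|z\|}\,dz\ge\frac{c_\delta}n\int_K\frac{dz}{\|z\|}.
\end{equation}
Surface measure is not log-concave, but we can apply \eqref{concave} to the projections of the body.

\begin{theorem}\label{T4}
There is an absolute constant $c>0$ such that the solid median and the boundary median of every convex body in $\RR^d$, $d\ge2$, have depth at least $c/d$. The order $1/d$ is optimal.
\end{theorem}

\begin{proof}
No point of a simplex has depth above $1/(d+1)$, so the order is optimal. Put the median at the origin, and let $g$ be affine with $g(\Omega)=[0,1]$. By \eqref{opt},
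\begin{equation}\label{fixed}
g(0)\int r^{-1}d\mu=\int g\,r^{-1}d\mu.
\end{equation}
For the solid median, the claim follows from \eqref{concave}.

Let $\mu$ be normalized surface measure, with $d\ge3$. Let $v$ be a uniform random unit vector and $\pi$ the orthogonal projection onto $v^\perp$. Expectations now refer to $v$. With $n(\xi)$ the outer normal, put $\omega(\xi)=|\langle n(\xi),v\rangle|/\EE|v_1|$. For each $\xi$,
\begin{equation}\label{omega}
\EE\,\omega^4\le C,\qquad \PP(\omega\le t)\le Ct,\qquad \EE\,(r/\|\pi\xi\|)^{4/3}=\EE(1-v_1^2)^{-2/3}\le C.
\end{equation}
As in Cauchy's surface area formula, $\pi$ maps $\omega\,d\mu$ to a multiple of Lebesgue measure on $\pi\Omega$, and the two sheets of $\partial\Omega$ contribute equally. Let $Z=\int\omega\,d\mu$, and let $\beta$ be the mean of $z/\|z\|$ over $\pi\Omega$. Then
\begin{equation}\label{spread}
Z^2(1-\|\beta\|^2)=\iint\bigl(1-\cos\angle(\pi\xi,\pi\zeta)\bigr)\,\omega(\xi)\omega(\zeta)\,d\mu(\xi)d\mu(\zeta).
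\end{equation}

By \eqref{opt}, $\cos\angle(\xi,\zeta)$ has mean zero, so it is at most $1/2$ on a set of pairs of measure at least $1/3$. Fix such a pair, and a plane through the origin containing it. With probability $1-(8/9)^{(d-2)/2}>0.05$, the projection of $v$ on this plane has length at most $1/3$. In that event,
\[
\cos\angle(\pi\xi,\pi\zeta)\le\frac{1/2+1/9}{8/9}=\frac{11}{16}.
\]
By \eqref{omega}, we may also require $\omega(\xi),\omega(\zeta)\ge c$ and retain probability $0.04$. So \eqref{spread} has expectation at least $c$. Since $\EE Z^4\le C$, the Cauchy--Schwarz inequality gives $\EE(1-\|\beta\|^2)^2\ge c$. Hence, for an absolute $\delta>0$, the event $\mathcal A=\{\|\beta\|\le1-\delta\}$ has probability at least $\delta$.

On $\mathcal A$, apply \eqref{concave} to the concave function on $\pi\Omega$ given by the maximum of $g$ over each fiber. This maximum is at most the sum of the values of $g$ on the two sheets. Therefore
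\[
\int\frac{g\,\omega}{\|\pi\xi\|}\,d\mu\ge\frac cd\,\mathbf 1_{\mathcal A}\int\frac{\omega}{\|\pi\xi\|}\,d\mu\ge\frac cd\,\mathbf 1_{\mathcal A}\int\frac\omega r\,d\mu.
\]
By \eqref{omega}, $\EE[\omega\mathbf 1_{\mathcal A}]\ge c$, and H\"older's inequality gives $\EE[\omega/\|\pi\xi\|]\le C/r$. Taking expectations and using \eqref{fixed}, we get $g(0)\ge c/d$.

Finally, consider the boundary median for $d=2$. Place $\Omega$ in a horizontal strip of minimal width $w$, and let $[-p,q]$ be its projection on the $x$-axis. By Theorem~\ref{T1}, $\Omega$ contains the disk of radius $w/4$ about the origin. The negative part of $\int_{\partial\Omega}(x/r)\,ds$ is at most $2p+2w$. The positive part is at least $2\int_0^qx(x^2+w^2)^{-1/2}dx\ge2q-2w$. So $q\le p+2w\le9p$, and likewise $p\le9q$. Given $\xi\in\Omega$, there is therefore $\zeta\in\Omega$ such that $\xi+9\zeta$ is vertical, with length at most $10w$. Hence $-\xi\in9\Omega+40\Omega=49\Omega$, and the depth is at least $1/50$.
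\end{proof}

\section{Discussions}

The planar results restrict the location of the facility before any iteration is run. A border patrol base can be sought among the points farther than $w/4$ from the border. A facility serving the whole area can be sought in the convex hull of $\mathcal M$, even if the norm is not known in advance. In higher dimensions, Theorem~\ref{T3} and Chebyshev's inequality show that, for a log-concave density, the Fermat-Weber point and the mean differ by a bounded number of standard deviations in every direction. No assumption on the covariance is needed.

Two sharp constants remain open. First, Theorem~\ref{T1} concerns the minimal width. For the depth of the planar boundary median, which involves every direction, we have proved only $1/50$. Panov's theorem gives $1/4$ for triangles, and we expect this value for all planar convex bodies. Second, the simplices of Section~\ref{area} show that the least possible depth of the solid median in $\RR^d$ is at most $1/(2d)$. Theorem~\ref{T2} shows that this is exact for $d=2$, and Theorem~\ref{T4} shows that it is exact up to an absolute factor for every $d$. We conjecture that $1/(2d)$ is the true value.

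\end{document}
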